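# Time-Varying Convex Optimization with a Bounded Time Derivative: A Tight $n\log n$ Lower Bound for Ill-Conditioned Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how closely one can track the minimum value of a smooth, strongly convex cost on $\mathbb R^n$ whose time derivative is bounded by $K_1$. The cost is queried $q$ times per sampling period $\delta$ and has condition number $\kappa$. We assume that $\min\{n,\sqrt\kappa\}$ is at least a large constant times $q$, and that the bounds allowed on the mixed and second time derivatives exceed explicit thresholds. In units of $K_1\delta/q$, the best achievable ultimate error is then of order $n\ln(1+\min\{\sqrt\kappa/n,\,n\})$, and the best time-averaged error is of order $\min\{n,\sqrt\kappa\}$. For ill-conditioned costs these orders are $n\ln n$ and $n$, so every algorithm suffers recurring errors a logarithmic factor above the optimal average. The lower bounds allow randomization and derivatives of all orders. Their proof builds a hard instance into the cost without changing any answer that the algorithm receives, and then activates it by a small perturbation. The matching algorithms use only values and gradients, but their arithmetic cost is not $O(n)$.

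**Key words:** time-varying optimization, convex optimization, oracle complexity, tracking error

## 1 Introduction

When a cost is driven by streaming data, a solver can examine it only a few times before it changes. The task is then to keep the cost of the current decision close to
$$f^\star(t)=\min_{x\in\mathbb R^n}f(x,t),\qquad t\in\mathbb R_{\ge0}.\tag{1}$$
Rostami and Kia [1] study this problem for $m$-strongly convex, $M$-smooth costs with $|\nabla_tf|\le K_1$ and with bounded $\nabla_{xt}f$ and $\nabla_{tt}f$. They propose three $O(n)$ prediction-update algorithms and a hybrid algorithm that also uses the Hessian. With sampling period $\delta$ and $\kappa=M/m$, each of their four ultimate bounds on $f(x_k,t_k)-f^\star(t_k)$ is at least $\kappa^2K_1\delta$. We ask how far the coefficient of $K_1\delta$ can be reduced by any algorithm.

There is a natural guess for large $\kappa$. Given a sublevel set of a fixed convex function, the center-of-gravity method halves the optimality gap in $O(n)$ queries [2]. A tracker only needs to halve its gap repeatedly, which suggests the coefficient $n$. We show that this guess is correct for the time-averaged error and false for the ultimate bound.

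*Literature review*

Prediction-correction methods [3,4] obtain errors of high order in $\delta$ when the cost is sufficiently smooth. Their constants, or their numbers of correction steps, depend on the conditioning. Accelerated tracking without strong convexity is studied in [5].

The closest lower bound is due to Madden, Becker and Dall'Anese [6]. If the minimizer moves by at most $\sigma$ per step, they show that the optimal distance to it is of order $\sqrt\kappa\,\sigma$. Their lower bound concerns gradient-span methods in infinite dimension, and they ask about bounds valid for all time in finite dimension. We give such bounds for the drift model and error measure of [1], which differ from theirs.

Drift in the supremum norm also appears in the work of Besbes, Gur and Zeevi [7] on noisy feedback, and of Narayanan and Rakhlin [8] on sampling. For a fixed convex function, the $\Omega(n\log(1/\varepsilon))$ lower bound is due to Nemirovski and Yudin [2]. Braun, Guzmán and Pokutta [9] proved its distributional form. The logarithm in those results measures relative accuracy, so they do not by themselves give a logarithm for tracking.

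*Statement of contribution*

Under condition (4) below, we determine the optimal errors up to absolute constants. With $q$ queries per step, their orders in units of $K_1\delta/q$ are as follows.

| Conditioning | Ultimate error | Time-averaged error |
|---|---|---|
| $\kappa\le n^2$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| $n^2\le\kappa\le n^4$ | $n\,(1+\ln(\kappa/n^2))$ | $n$ |
| $\kappa\ge n^4$ | $n\ln n$ | $n$ |

The main result is the lower bound on the ultimate error in the last two rows. It covers all four algorithms of [1], as well as extensions that use more derivatives. Two first-order algorithms show that no entry can be raised. The proofs are in the appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm of a vector or function. The letters $c,c_0,C_0$ denote positive absolute constants, which we do not optimize. The relation $\asymp$ means equality up to such constants.

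Let $\mathcal F$ be the class of $C^2$ costs $f:\mathbb R^n\times\mathbb R_{\ge0}\to\mathbb R$ that satisfy the following assumptions of [1]. All five constants are positive.

**Assumption 2.1** *(Curvature):* $mI\preceq\nabla_{xx}f\preceq MI$ everywhere.

**Assumption 2.2** *(Temporal variation):* $|\nabla_tf|\le K_1$, $\|\nabla_{xt}f\|\le K_2$ and $|\nabla_{tt}f|\le K_3$ everywhere.

We use three published facts.

- *Grünbaum's inequality* [10,11]. For a log-concave probability density, each half-space containing the centroid has probability at least $1/e$.
- *Šidák's inequality* [12]. For a centered Gaussian vector $X$, we have $\Pr(|a_i^\top X|\le1\text{ for all }i)\ge\prod_i\Pr(|a_i^\top X|\le1)$.
- *The cap bound* [13]. If $u$ is uniform on the unit sphere of $\mathbb R^n$, $\|a\|=1$ and $h\ge0$, then $\Pr(a^\top u>h)\le e^{-nh^2/2}$.

Finally, let $\phi$ be convex and coercive, with $\min\phi\le a$ and $0<h\le h'$. Contracting toward a minimizer by the factor $h/h'$ gives
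$$\operatorname{vol}\{\phi\le a+h'\}\le(h'/h)^n\operatorname{vol}\{\phi\le a+h\}.\tag{2}$$

## 3 Objective statement

Let $t_k=k\delta$. At step $k$, an *algorithm* makes at most $q$ adaptive queries and then outputs $x_k$. A query is a point $y$. Its answer consists of the value and all existing partial derivatives of $f$ at $(y,t)$, for every $t\le t_k$.

The algorithm knows the constants of $\mathcal F$. Its decisions are arbitrary measurable functions of the previous answers and, if it is randomized, of a random seed. The algorithms of [1] fit this model with $q=2$. We call an algorithm *first-order* if it uses only $f(y,t_k)$ and $\nabla_xf(y,t_k)$.

With $e_k=f(x_k,t_k)-f^\star(t_k)$, the ultimate and time-averaged errors are
$$\mathrm{Ult}=\limsup_{k\to\infty}e_k,\qquad \mathrm{Avg}=\limsup_{J\to\infty}\frac1J\sum_{k<J}e_k.$$
Our objective is to find their smallest worst-case values over $\mathcal F$. Define
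$$\nu=\min\{n,\sqrt\kappa\},\qquad \tau=\frac{\nu\delta}{q},\qquad \Lambda=1+\ln\min\Big\{\frac{\sqrt\kappa}{\nu},\,n\Big\}.\tag{3}$$
The lower bounds are proved under the condition
$$\nu\ge C_0q,\qquad K_2^2\tau\ge\nu^2mK_1,\qquad K_3\tau\ge K_1.\tag{4}$$
The last two inequalities make $K_1$ the effective limit on the drift.

## 4 A lower bound for algorithms with derivatives of any order

We start with a static function that is hard to make negative. Fix an integer $s\ge1$, and put $d=n-1$, $L=9^s$ and $\epsilon=1/(2Lns^2)$.

For $1\le i\le d$ and $1\le l\le s$, draw a uniform sign $\sigma_{i,l}$ and an offset $\beta_{i,l}$ uniform on $[(s-l)/s,(s-l+1)/s]$, all independently. Let
$$\zeta_{i,l}=2\sum_{j<l}\sigma_{i,j}3^{-j},\qquad 1\le l\le s+1.$$
For $w=(\xi,z)\in\mathbb R\times\mathbb R^d$, define
$$\varphi_{i,l}(w)=L3^{-l}\big[\sigma_{i,l}(\zeta_{i,l}\xi-z_i)+3^{-l}|\xi|\big]-\xi+\beta_{i,l},\qquad G=\max_{i,l}\varphi_{i,l}.\tag{5}$$
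This is a homogenized variant of the nested-interval functions of [2,9]. The use of random offsets to control ties follows [9].

**Lemma 4.1** *(A hard static function):* Let $w^\circ=2(1,\zeta_{1,s+1},\dots,\zeta_{d,s+1})$.

(a) The function $G$ is convex and $L$-Lipschitz for $\|\cdot\|_\infty$, and $G(w)\le L\|w\|_\infty+1$. Moreover, $\|w^\circ\|_\infty=2$ and $G(w^\circ)\le-1$.

(b) Suppose that a deterministic procedure chooses at most $ds/16$ points adaptively. After each choice, it sees $G$ on the Euclidean ball of radius $\epsilon$ around that point. With probability at least $3/4$, $G$ is nonnegative at all the chosen points.

Taking $s$ of order $\ln n$ gives a problem that needs order $n\ln n$ queries. However, $G$ is steep, so the bound on $\nabla_tf$ forces us to introduce it slowly. An algorithm could solve the problem during that time.

We prevent this by introducing $G$ invisibly. Starting from a radial cost, we lower the cost in one direction and raise steep walls in others, leaving it unchanged near every query. This is possible because polynomially many local observations leave a convex body undetermined from both inside and outside. The same geometric fact underlies the hardness of deterministic volume computation [14]. Once $G$ is in place, raising it by a constant forces the algorithm to solve the whole problem.

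**Theorem 4.1** *(Lower bounds on the tracking error):* There are absolute constants $c,C_0>0$ such that the following holds under (4). For every algorithm, possibly randomized, there exist

(a) a $C^\infty$ cost in $\mathcal F$ on which $\mathrm{Ult}\ge cK_1\tau\Lambda$ almost surely;

(b) a $C^\infty$ cost in $\mathcal F$ on which $\mathrm{Avg}\ge cK_1\tau$ almost surely.

These costs do not depend on the random seed. For a deterministic algorithm, the cost in (a) can be chosen so that $e_k\ge cK_1\tau\Lambda$ at least once in any $8n^2$ consecutive steps.

See the appendix for the proofs of Lemma 4.1 and Theorem 4.1.

**Remark 4.1** *(Role of condition (4)):* Decreasing $K_1$ shrinks $\mathcal F$. Thus, if $\nu\ge C_0q$, the theorem holds for arbitrary $K_2,K_3$ with $K_1$ replaced by
$$\min\{K_1,\;K_3\tau,\;K_2^2\tau/(\nu^2m)\}.$$
We claim tightness only under (4). Some restriction is necessary: for fixed $m,M,K_2$, gradient descent stays within $O(\delta)$ of the minimizer [6], and so has error $O(\delta^2)$ as $\delta\to0$. $\square$

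## 5 First-order algorithms that match the lower bound

Assume $q\le\nu$. Both algorithms begin by querying an arbitrary point $p_0$ at time $0$. They then work in epochs of at most $Q$ queries, each lasting $b=\lceil(Q+1)/q\rceil$ steps. The drift over an epoch is at most
$$\Delta=K_1b\delta\le2K_1Q\delta/q.$$

Write $f_j=f(\cdot,t_{jb})$. Epoch $j$ starts with a point $p_j$ and a number $U_j\ge f_j(p_j)$, and its output is $p_j$ throughout. Below, $t$ is the time of the current query $y$, and $g=\nabla_xf(y,t)$. To *cut $S$ at $z$* means to replace $S$ by $\{x\in S:g^\top(x-z)\le0\}$.

### 5.1 An algorithm for moderate conditioning

Algorithm 1 combines Nesterov's interpolation step [15] with cuts through Gaussian centroids. Related combinations of acceleration and cutting planes appear in [16,17].

**Algorithm 1** (Accelerated cuts)

*Initialization:* Set $Q=\lceil\nu(27+3\ln(\sqrt\kappa/\nu))\rceil$, $p=p_0$, $U=f_0(p_0)$ and $E=4\Delta+\|\nabla f_0(p_0)\|^2/(2m)$. Whenever time advances by one step, add $K_1\delta$ to $U$.

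*Epoch $j$:*

1. Set $(p_j,U_j)=(p,U)$, $S=\mathbb R^n$ and $\mu=\mathcal N\big(p_j,\frac{E}{8m\nu}I\big)$.
2. Repeat $Q$ times:
   - Let $z$ be the $\mu$-centroid of $S$, and query $y=p+(z-p)/\nu$.
   - Set $U^+=f(y,t)-\|g\|^2/(2M)$.
   - If $U^+\le U-E/(4\nu)$, set $(p,U)=(y-g/M,U^+)$. Otherwise, cut $S$ at $z$.
3. Replace $E$ by $E/2+2\Delta$.

**Theorem 5.1** *(Tracking guarantee of Algorithm 1):* For every $f\in\mathcal F$, Algorithm 1 satisfies $\mathrm{Ult}\le6\Delta$.

### 5.2 An algorithm for arbitrary conditioning

Algorithm 2 maintains a lower model of the cost. Its update is the center-of-gravity method [2]. Its probing stage prevents the model's sublevel set from becoming much larger than the true one, in the spirit of rounding by shallow cuts [18].

**Algorithm 2** (Probing and cutting)

*Initialization:* Set $Q=30n$, $U_0=f_0(p_0)$ and
$$\ell_0(x)=U_0+\nabla f_0(p_0)^\top(x-p_0)+\tfrac m2\|x-p_0\|^2.$$

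*Epoch $j$:* Let $P_j=\{\ell_j\le U_j+2\Delta\}$.

1. *Probing.* Set $S=P_j$. Repeat until $n$ points are accepted or $20n$ queries are used:
   - Choose a unit vector $a$ orthogonal to $y'-p_j$ for every $y'$ accepted in this epoch.
   - Split $S$ by the hyperplane $a^\top(x-p_j)=0$. Query the centroid $y$ of the part of larger volume.
   - If $f(y,t)\le U_j+2\Delta$, accept $y$. Otherwise, cut $S$ at $y$.
2. *Update.* Reset $S=P_j$. Repeat $10n$ times: query the centroid $y$ of $S$ and cut $S$ at $y$.
3. Let $\bar\ell$ be the maximum of $\ell_j$ and all tangent planes observed in this epoch. Let $\bar U$ be the minimum of $U_j$ and all values observed in this epoch, and let $p_{j+1}$ be the corresponding point. Set $\ell_{j+1}=\bar\ell-\Delta$ and $U_{j+1}=\bar U+\Delta$.

**Theorem 5.2** *(Tracking guarantee of Algorithm 2):* For every $f\in\mathcal F$, Algorithm 2 satisfies
$$\mathrm{Ult}\le(10+12\ln(6n))\Delta,\qquad \mathrm{Avg}\le8\Delta.$$
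For each integer $r\ge1$, the steps with $e_k\ge(4+2r)\Delta$ have upper density at most $e^{-r}$.

For the ultimate error, use Algorithm 1 when $\kappa\le n^4$ and Algorithm 2 otherwise. For the average error, switch at $\kappa=n^2$. Together with Theorem 4.1, this gives the table in Section 1.

**Corollary 5.1** *(Optimal tracking errors):* Under (4), with infima taken over deterministic algorithms,
$$\inf\,\sup_{f\in\mathcal F}\mathrm{Ult}\asymp K_1\tau\Lambda,\qquad \inf\,\sup_{f\in\mathcal F}\mathrm{Avg}\asymp K_1\tau.$$

**Remark 5.1** *(Scope of the upper bounds):* Both algorithms use exact centroids and may query points of high cost. They establish what the available information permits, and they are not $O(n)$ algorithms in the sense of [1]. $\square$

## 6 Conclusion

Under (4), the best coefficient of $K_1\delta/q$ in an ultimate tracking bound grows as $\sqrt\kappa$ until $\kappa$ reaches $n^2$. It then grows logarithmically and saturates at order $n\ln n$. The coefficient for the average error saturates at order $n$. Hessians and temporal derivatives do not change these orders.

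Two questions remain open. The first is which errors are attainable with $O(n)$ arithmetic per step when $\kappa\gg n^2$. The second is whether randomization can eventually keep the expected error at every step of order $K_1\tau$. Against randomized algorithms, our construction forces large errors infinitely often, but its guaranteed frequency is very small.

## Appendix

### Proof of Lemma 4.1

(a) Each $\varphi_{i,l}$ is convex and is at most $1$ at the origin. Since $|\zeta_{i,l}|+3^{-l}\le1$, its Lipschitz constant for $\|\cdot\|_\infty$ is at most $2L/3+1\le L$. Also,
$$\sigma_{i,l}(\zeta_{i,s+1}-\zeta_{i,l})\ge2\cdot3^{-l}-2\sum_{j>l}3^{-j}\ge3^{-l}.$$
Thus the bracket in (5) is nonpositive at $w^\circ$, and $G(w^\circ)\le-2+1$. Finally, $|\zeta_{i,s+1}|<1$ gives $\|w^\circ\|_\infty=2$.

(b) Define $\pi_{i,l}$ by (5), with $\sigma_{i,l}(\zeta_{i,l}\xi-z_i)$ replaced by $|\zeta_{i,l}\xi-z_i|$. Then
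$$\pi_{i,l}\ge\varphi_{i,l},\qquad \pi_{i,l}\ge0,\qquad \pi_{i,l}\ge\pi_{i,l+1}.\tag{6}$$
The second inequality uses $L9^{-l}\ge1$. The third uses $|\zeta_{i,l+1}-\zeta_{i,l}|=2\cdot3^{-l}$, $\frac13(2+\frac13)\le1$ and $\beta_{i,l+1}\le\beta_{i,l}$.

We answer the queries by opening index pairs gradually. A pair $(i,l)$ is *available* if it is unopened and all $(i,j)$ with $j<l$ are open. Put $\gamma=2L\epsilon=1/(ns^2)$. At a query $w$, perform the following two stages, resolving all choices by a fixed order.

1. Repeatedly open the available pair $a=(i,l)$ with the largest $\pi_a(w)$. Stop when no pair remains or a *hit* occurs. A hit means $\sigma_a=\operatorname{sign}(\zeta_a\xi-z_i)$, where $\operatorname{sign}0=1$. At a hit, set $\Pi=\pi_a(w)=\varphi_a(w)$.
2. After a hit, keep opening available pairs with $\pi_a(w)\ge\Pi-\gamma$ until none remains.

By (6), every unopened pair now has $\varphi_a(w)<\Pi-\gamma$. By the Lipschitz bound, $G$ equals the maximum over the open pairs throughout the $\epsilon$-ball around $w$. We give this maximum as the answer.

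Condition on all offsets. The queries and the choice of the next pair depend only on signs already opened. Each opening in stage 1 is therefore a hit with conditional probability $1/2$. There are at most $ds/16$ hits, so the expected number of stage 1 openings is at most $ds/8$.

Next, fix a pair $a$ and all random data except $\beta_a$. Consider the modified run in which $a$ is never available. Its queries $w_k'$ and hit values $\Pi_k'$ do not depend on $\beta_a$. The true run agrees with it until $a$ is opened. If that happens in stage 2 of query $k$, then
$$\Pi_k'-\gamma\le\pi_a(w_k')\le\Pi_k'.$$
The upper bound follows from (6) and the order of opening in stage 1.

For each $k$, these inequalities confine $\beta_a$ to a fixed interval of length $\gamma$. Its density is $s$, so $a$ is opened in stage 2 with probability at most $(ds/16)\gamma s\le1/16$.

The expected total number of open pairs is thus at most $3ds/16$. By Markov's inequality, some pair remains unopened with probability at least $3/4$. In that event every query had a hit, and $G(w)\ge\Pi\ge0$ at each query. $\square$

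### Proof of Theorem 4.1

*Step 1: Reduction.* Let $n'=\min\{n,\lfloor\sqrt\kappa/100\rfloor\}$, so that $n'\ge\nu/200$. A lower bound in dimension $n'$ extends to dimension $n$ by adding $\frac m2\|x''\|^2$ in the remaining coordinates. The last two inequalities of (4) hold in dimension $n'$ after dividing $K_1$ by $200$. If $n'<n$, then $\Lambda<6$.

After adjusting the constants, we may therefore assume that $\kappa\ge10^4n^2$, so $\nu=n$, and that $n/q$ exceeds any required absolute constant. For (b), take $s=1$. For (a), take
$$s=\Big\lfloor\tfrac14\log_{10}\min\{n,\kappa/n^2\}\Big\rfloor\ge\Lambda/20.$$
In both cases $10^{4s}\le\min\{n,\kappa/n^2\}$, and hence $s\le L\le n^{1/4}$. Put
$$N=\lfloor ds/(64q)\rfloor,\qquad\text{so that}\qquad N\delta\ge s\tau/256.\tag{7}$$

*Step 2: Smoothing.* We use local smoothing as in [19]. For a convex $L$-Lipschitz function $F$, take its Moreau envelope
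$$\min_y\{F(y)+L\|x-y\|^2/\epsilon\}.$$
Convolve it with a fixed smooth probability density supported in the ball of radius $\epsilon/4$.

The result $\widetilde F$ is $C^\infty$, convex and $L$-Lipschitz. It satisfies $\nabla^2\widetilde F\preceq(2L/\epsilon)I$ and $\|\widetilde F-F\|_\infty\le L\epsilon$. The operation does not increase supremum distances. The minimizing $y$ lies within $\epsilon/2$ of $x$, so all derivatives of $\widetilde F$ at a point are determined by $F$ on the $\epsilon$-ball around that point.

*Step 3: Cycles.* The cost consists of successive cycles. Each is specified by convex $L$-Lipschitz functions $F_0,F_1,F_2$, where $F_0$ is common to all cycles. For a fixed integer $T\ge N$, we require
$$\|F_1-F_0\|_\infty,\ \|F_2-F_0\|_\infty\le20T/N,\qquad \|F_2-F_1\|_\infty\le20.\tag{8}$$
Within a cycle, a function $\Phi(\cdot,t)$ passes through four stages.

| Stage | Steps | Evolution of $\Phi$ |
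|---|---|---|
| Loading | $T$ | from $\widetilde F_0$ to $\widetilde F_1$ |
| Activation | $N$ | from $\widetilde F_1$ to $\widetilde F_2$ |
| Holding | $N$ | equal to $\widetilde F_2$ |
| Unloading | $T$ | from $\widetilde F_2$ to $\widetilde F_0$ |

Each transition is a convex combination of its endpoints. Its weight is a time rescaling of one fixed smooth step function that is constant near both ends. Set
$$f(x,t)=\Gamma\,\Phi(x/R,t)+\frac m2\|x\|^2,\qquad \Gamma=c_0K_1N\delta,\qquad R^2=\frac{\Gamma}{8nm}.$$
This cost is $C^\infty$, and
$$mI\preceq\nabla_{xx}f\preceq m(1+32n^2L^2s^2)I\preceq10^{4s}n^2mI\preceq MI.$$
Let $A$ bound the first two derivatives of the step function. By (8) and the Lipschitz bound,
$$|\nabla_tf|\le20Ac_0K_1,\qquad |\nabla_{tt}f|\le\frac{20Ac_0K_1}{N\delta},\qquad \|\nabla_{xt}f\|^2\le\frac{32A^2c_0nL^2mK_1}{N\delta}.$$
By (4) and (7), $f\in\mathcal F$ for a sufficiently small absolute constant $c_0$.

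Call a cycle *bad* if $F_2$ vanishes at some point of norm at most $2\sqrt n$, and $F_2(x_k/R)\ge1$ at every holding step. At these steps,
$$e_k\ge\Gamma(1-2L\epsilon)-2nmR^2\ge\Gamma/2.\tag{9}$$

We draw the cycles independently. In Steps 4 and 5, fix the algorithm's seed and all earlier cycles. The activation and holding stages together contain at most $2N(q+1)\le ds/16$ queries and outputs.

*Step 4: The cycle for (b).* Take $T=N$ and
$$F_0=F_1=\max\{0,L(\|x\|_\infty-2)\},\qquad F_2=\max\{F_0,G+1\}.$$
Lemma 4.1(a) gives $0\le F_2-F_0\le2L+2=20$ and $F_2(w^\circ)=0$.

The answers during loading do not involve $G$. Later answers at a point $y$ are determined by $G$ on the $\epsilon$-ball around $y/R$. Apply Lemma 4.1(b), counting the outputs among the chosen points. The cycle is bad with probability at least $3/4$.

*Step 5: The cycle for (a).* Take $T=n^2$, $\lambda=\sqrt{10\ln n}$ and $\rho=1/(4\lambda)$. Draw $G$, a Haar orthogonal matrix $V$, and uniform unit vectors $u_1,\dots,u_{qT}$, all independently. Let $\mathcal U$ be the set of unit vectors within distance $1/\sqrt n$ of some $u_i$. Define
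$$B(x)=\max\{0,L(\|x\|-2\sqrt n)\},$$
$$F_0(x)=\max\{B(x),\rho\|x\|-1\},\qquad H(x)=\max\Big\{B(x),\ \max_{u\in\mathcal U}\rho u^\top x-1\Big\},$$
$$F_1(x)=\max\{H(x),G(V^\top x)-2\},\qquad F_2(x)=\max\{H(x),G(V^\top x)+1\}.$$
These functions lie between $B$ and $B+2L\sqrt n+2$, and $0\le F_2-F_1\le3$. Since $N\le ns$ and $s,L\le n^{1/4}$, condition (8) holds.

Consider a *virtual run*. During loading, it computes answers with $F_1$ replaced by $F_0$. Afterwards, it gives the true answers. The algorithm is extended arbitrarily to inconsistent histories.

Write the virtual loading queries as $Ry_1,\dots,Ry_{qT}$, padding the list if necessary. They do not depend on this cycle's random data. Let $\hat y_i=y_i/\|y_i\|$, or any fixed unit vector if $y_i=0$. Consider three events.

- $\mathcal A$: $\|u_i-\hat y_i\|\le1/(2\sqrt n)$ for all $i$.
- $\mathcal B$: $\|V^\top u_i\|_\infty\le\lambda/\sqrt n$ and $u_i^\top Vw^\circ\le2\lambda$ for all $i$.
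- $\mathcal C$: $G(V^\top x_k/R)\ge0$ at every holding step of the virtual run.

The event $\mathcal A$ depends only on the $u_i$. By rotation invariance, its probability $p>0$ depends only on $n$ and $q$.

Condition on the $u_i$. Since $\|w^\circ\|\le2\sqrt n$, the cap bound shows that $\mathcal B$ fails with probability at most $qT(2n+1)n^{-5}\le1/4$.

Given also $V$, each answer at $y$ after loading is determined by $G$ on the $\epsilon$-ball around $V^\top y/R$. By Lemma 4.1(b), $\mathcal C$ fails with conditional probability at most $1/4$. Therefore
$$\Pr(\mathcal A\cap\mathcal B\cap\mathcal C)\ge p/2.$$

Suppose that all three events occur. For large $n$ we have $8\lambda^2L\le\sqrt n$. Thus every $u\in\mathcal U$ satisfies
$$L\|V^\top u\|_\infty\le\frac{2L\lambda}{\sqrt n}\le\rho,\qquad \rho u^\top Vw^\circ\le\rho(2\lambda+2)\le1.\tag{10}$$
The second inequality gives $H(Vw^\circ)=0$, and hence $F_2(Vw^\circ)=0$.

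We next show that $F_1(x)=F_0(x)$ whenever $\|x-y_i\|\le\epsilon$ for some $i$. If $\|x\|\le1/L$, both values are zero by Lemma 4.1(a). Otherwise $y_i\ne0$, and
$$\Big\|\frac{x}{\|x\|}-\hat y_i\Big\|\le\frac{2\epsilon}{\|x\|}\le2L\epsilon\le\frac1{2\sqrt n}.$$
By $\mathcal A$, we have $x/\|x\|\in\mathcal U$, so $H(x)=F_0(x)$. The first inequality in (10) gives
$$G(V^\top x)-2\le L\|V^\top x\|_\infty-1\le\rho\|x\|-1\le F_0(x).$$
This proves the claim.

By the locality in Step 2, every virtual loading answer equals the true answer. The two runs therefore coincide, and $\mathcal C$ shows that the cycle is bad.

*Step 6: Conclusion.* Given the earlier cycles, each cycle is bad with probability at least $p/2$ in (a), and at least $3/4$ in (b). By the strong law for bounded martingale differences, the bad cycles almost surely have lower density at least these values.

By (9), almost surely $\mathrm{Ult}\ge\Gamma/2$ in (a), and $\mathrm{Avg}\ge3\Gamma/32$ in (b). Moreover, $\Gamma\ge c_0K_1s\tau/256$ by (7). These statements hold for every seed. Fubini's theorem then gives a fixed cost for which they hold for almost every seed.

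For a deterministic algorithm, choose the data successively so that every cycle is bad. A cycle has at most $4n^2$ steps, which gives the last assertion. $\square$

### Proof of Theorem 5.1

In this proof and the next, write $f_j^\star=\min f_j$ and $\eta_j=U_j-f_j^\star$. Throughout epoch $j$,
$$e_k\le\eta_j+2\Delta.\tag{11}$$

Smoothness and the drift bound maintain $f(p,t)\le U$. Let $E_j$ be the value of $E$ in epoch $j$. Then $E_j\ge4\Delta$ and $E_j\to4\Delta$, so it suffices to prove $\eta_j\le E_j$. Strong convexity gives this for $j=0$. Assume it for $j$, write $E=E_j$, and let $x^\star$ minimize $f_j$.

Suppose that $U-f(x^\star,t)\ge E/2$ at every query of the epoch. The tangent inequality at $y$, applied to $p$ and $x^\star$ with weights $1-1/\nu$ and $1/\nu$, gives
$$U^+\le U-\frac{E}{2\nu}+\frac{g^\top(z-x^\star)}{\nu}-\frac{\|g\|^2}{2M}.$$
Whenever a cut is made, it follows that
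$$g^\top(z-x^\star)>\frac E4+\frac{\nu\|g\|^2}{2M}\ge2\varsigma_0\|g\|,\qquad \varsigma_0^2=\frac{\nu E}{8M}.$$
In particular, $g\ne0$. After $Z$ cuts, $S$ contains $x^\star+\mathcal K$, where $\mathcal K$ is an intersection of $Z$ symmetric slabs of half-width $2\varsigma_0$.

Let $\varsigma^2=E/(8m\nu)$. Then $\varsigma/\varsigma_0=\sqrt\kappa/\nu\ge1$ and $\|x^\star-p_j\|^2\le2E/m=16\nu\varsigma^2$.

By Šidák's inequality, $\mathcal K$ has $\mathcal N(0,\varsigma_0^2I)$-measure at least $0.95^Z$. Replacing $\varsigma_0$ by $\varsigma$ multiplies the density by at least $(\varsigma_0/\varsigma)^n$. Translating a symmetric set by $a$ multiplies its Gaussian measure by at least $e^{-\|a\|^2/(2\varsigma^2)}$, as one sees by pairing $x$ with $-x$. With Grünbaum's inequality, we obtain
$$e^{-8\nu}(\nu/\sqrt\kappa)^n\,0.95^Z\le\mu(S)\le(1-1/e)^Z.$$
The logarithm $\ln(\sqrt\kappa/\nu)$ vanishes unless $\nu=n$. Hence
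$$Z\le\nu\big(20+2.5\ln(\sqrt\kappa/\nu)\big).$$

Every query without a cut lowers $U$ by at least $E/(4\nu)$. Since $U_{j+1}\ge f_j^\star-\Delta$, these reductions total at most $E+2\Delta\le3E/2$. There are thus at most $6\nu$ such queries. This gives fewer than $Q$ queries in all, a contradiction.

At some query, therefore, $U<f(x^\star,t)+E/2$. The drift before that query and the additions to $U$ after it total at most $\Delta$. Hence $U_{j+1}\le f_j^\star+E/2+\Delta$, and $\eta_{j+1}\le E/2+2\Delta=E_{j+1}$. $\square$

### Proof of Theorem 5.2

Scale the cost so that $\Delta=1$. Induction and the drift bound give
$$\ell_j\le f_j,\qquad f_j(p_j)\le U_j,\qquad \bar\ell\le\min\{f_j,f_{j+1}\}+1,\qquad \eta_{j+1}\le\eta_j+2.$$
Each $\ell_j$ is convex and coercive, and $P_{j+1}=\{\bar\ell\le\bar U+4\}$. Define
$$v_j(h)=\tfrac1n\ln\operatorname{vol}\{\ell_j\le U_j+h\},\qquad \omega_j=\tfrac1n\ln\operatorname{vol}\{f_j\le f_j^\star+2\}.$$
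Put $v_j=v_j(2)$ and $D_j=v_j-\omega_j\ge0$. By (2) and the drift bound,
$$v_{j+1}(h)\le v_j(h+2)\le v_j(h)+2/h,\qquad \omega_{j+i}\ge\omega_j-\ln(1+i).\tag{12}$$

*The update stage.* Suppose that $\eta_{j+1}\ge4$. Then $\min\bar\ell\le f_{j+1}^\star+1\le\bar U-2$. In particular, no gradient observed in the epoch vanishes. The final set of the update stage contains $\{\bar\ell\le\bar U-1\}$. Grünbaum's inequality and (2) give
$$\eta_{j+1}\ge4\quad\Longrightarrow\quad v_{j+1}\le v_j+\ln6+10\ln(1-1/e)\le v_j-2.\tag{13}$$

*The probing stage.* Let $S$ be the final set of this stage. It contains $\{\bar\ell\le U_j+2\}$. Since $\bar\ell(p_j)\le U_j+1$ and $\bar U\le U_j$, inequality (2) gives
$$\operatorname{vol}P_{j+1}\le3^n\operatorname{vol}S.\tag{14}$$
A rejected point has $f(y,t)>f(p_j,t)$, so its gradient is nonzero. Its cut removes at least a fraction $1/(2e)$ of the current volume. If fewer than $n$ points are accepted, then
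$$v_{j+1}\le v_j+\ln3+19\ln\big(1-\tfrac1{2e}\big)\le v_j-2.\tag{15}$$

Suppose instead that $y_1,\dots,y_n$ are accepted, with corresponding normals $a_1,\dots,a_n$. For a uniform point in a convex body of width $\theta$ in some direction, the marginal density in that direction is at most $n/\theta$. This follows by taking the two cones over any section. Conditioning on the larger part at most doubles this bound. The centroid of that part is therefore at distance at least $\theta/(4n)$ from the splitting hyperplane.

The probing sets are nested. If $\theta_i$ is the width of the final $S$ along $a_i$, we thus have
$$|a_i^\top(y_i-p_j)|\ge\theta_i/(4n).$$
Let $A$ have rows $a_i^\top$, and let $Y$ have columns $y_i-p_j$. The matrix $AY$ is triangular, and $|\det A|\operatorname{vol}S\le\prod_i\theta_i$. Hence $|\det Y|\ge(4n)^{-n}\operatorname{vol}S$.

The simplex with vertices $p_j,y_1,\dots,y_n$ consequently has volume at least $(4n^2)^{-n}\operatorname{vol}S$. On this simplex, $f_{j+1}\le U_j+3\le f_{j+1}^\star+\eta_j+4$. From (2) and (14),
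$$D_{j+1}\le\ln\big(6n^2(\eta_j+4)\big).\tag{16}$$

*The ultimate error.* Let $W_j=\eta_j+3D_j$. If (13) or (15) applies, then (12) gives $D_{j+1}\le D_j-1$, and so $W_{j+1}\le W_j-1$. Otherwise $\eta_{j+1}<4$ and (16) holds, so
$$W_{j+1}\le4+3\ln\big(6n^2(W_j+4)\big)\le\tfrac12W_j+3+6\ln(6n).$$
With $W^\star=8+12\ln(6n)$, both cases give
$$W_{j+1}\le\max\{W_j,W^\star\}-1.$$
Thus $\eta_j\le W^\star$ for all sufficiently large $j$. The bound on $\mathrm{Ult}$ follows from (11).

*The average error.* Fix an integer $r\ge1$, and put $h=2e^r$. By (12), the sequence $\Psi_j=v_j(h)-je^{-r}$ is nonincreasing.

If $j\ge r$ and $\eta_j\ge2+2r$, then $\eta_{j-r+1},\dots,\eta_j$ are all at least $4$. By (2) and (13),
$$v_j(h)\le v_j+r\le v_{j-r}-r\le v_{j-r}(h)-r.$$
Each such $j$ therefore satisfies $\Psi_{j-r}-\Psi_j\ge r$. On the other hand,
$$\sum_{j=r}^J(\Psi_{j-r}-\Psi_j)\le r(\Psi_0-\Psi_J).$$
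Since $v_J(h)\ge\omega_J$, inequality (12) bounds the number of such indices in $[r,J]$ by
$$\Psi_0-\Psi_J\le Je^{-r}+\Psi_0-\omega_0+\ln(1+J).$$
Their upper density is at most $e^{-r}$. With (11), this proves the density assertion.

Finally,
$$\eta_j\le4+2\sum_{r\ge1}\mathbf 1\{\eta_j\ge2+2r\}.$$
Only finitely many $r$ contribute, because $(\eta_j)$ is bounded. Averaging and using (11) gives $\mathrm{Avg}\le6+2/(e-1)<8$. $\square$
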